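# On the Memory Needed to Learn μ-Perceptron Networks with Binary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Golea, Marchand and Hancock showed that single binary perceptrons and unions of μ-binary perceptrons are PAC learnable under the uniform distribution. At fixed accuracy, a single perceptron on $n$ inputs can be learned with $O(n\log n)$ examples and $O(n\log n)$ bits of memory. We prove that no such improvement is possible for unions. A one-pass learner with $S$ bits of memory and $T$ noise-free uniform examples needs $ST=\Omega(n^3/\log^3 n)$, even to beat random guessing by a constant. With $p$ passes it needs $pST\ge n^{3-o(1)}$. The bounds are unconditional, allow arbitrary hypotheses, and already hold for read-once DNF. At fixed accuracy and with unrestricted running time, the one-pass bound on $ST$ is optimal up to logarithmic factors. If the partition of the inputs is known, it is attained for every $S$ from about $n\log n$ to $n^2$.

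## 1 Introduction

One reason to study networks with binary weights is that they are cheap to store. It is natural to ask whether they can also be learned in little more space than they occupy.

Golea, Marchand and Hancock (1993) gave polynomial time algorithms, under the uniform distribution, for single binary perceptrons and for unions of binary perceptrons with disjoint inputs. The second class contains read-once DNF (Pagallo and Haussler 1989). Their algorithms only estimate probabilities, which can be done with counters. A network in either class has an $O(n\log n)$-bit description, so $O(n\log n)$ examples determine it to any fixed accuracy. One might therefore hope for a learner whose memory and sample size are both nearly linear.

In this paper we show that such a learner exists for the first class and not for the second. For unions, at a fixed small accuracy, the least possible product of memory and sample size in one pass is $n^3$, up to logarithmic factors. A learner with a nearly optimal sample needs almost enough memory to store that sample. A learner with nearly optimal memory needs almost $n^2$ examples. We also give the dependence of the lower bound on the accuracy and on the number of perceptrons, and we extend the cubic bound to several passes.

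The closest earlier work is that of Brown, Bun and Smith (2022), which builds on Braverman, Garg and Woodruff (2020). They prove tradeoffs of the same cubic form for several classes, including $k$-term 2-DNF. Their bounds concern *agnostic* learning, under distributions designed for the proof. Multi-pass bounds for such tasks and for detecting planted structures are also known (Li, Wang and Zhang 2025; Garg et al. 2026), as are bounds for detecting weak correlations (Dagan and Shamir 2018). For noise-free uniform examples, there are strong bounds for parities and for classes containing them, such as general DNF (Raz 2016; Kol, Raz and Tal 2017). A union of μ-perceptrons cannot compute the parity of even two bits. To our knowledge, no superlinear memory bound was known for this class, or for read-once DNF, under the uniform distribution.

The absence of noise is the main difficulty. The usual direct-sum argument reveals all components of the target but one. Here that makes the last component easy to find, since every positive example left unexplained exhibits it. We use instead a distribution of examples that is labeled correctly by two different targets at once, and we show that a learner with small memory cannot tell it from the uniform distribution.

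## 2 Definitions

A *binary perceptron* on $\{0,1\}^n$ is a function $g$ with $g(x)=1$ if and only if $\sum_a w_ax_a\ge\theta$. The weights are $\pm1$ on the inputs connected to $g$ and $0$ elsewhere. A *union of μ-binary perceptrons*, or simply a *union*, is a disjunction $f=g_1\vee\dots\vee g_s$ of binary perceptrons that share no inputs. We say that *the partition is known* if the learner is given a partition of the inputs into blocks such that $f$ has one perceptron, possibly the constant $0$, on each block.

Examples are pairs $(x,f(x))$ with independent uniform $x$. An *$(S,T)$-learner* reads $T$ examples in order and keeps one of $2^S$ states between examples. It may know its position in the sequence, compute without limit, and consult a random string for free. Its hypothesis $h$ is any Boolean function determined by the final state and the random string. The learner makes one pass unless stated otherwise. A *$p$-pass* learner reads the same sequence $p$ times.

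The error of $h$ is $P(h\ne f)$ under the uniform distribution. A learner has *accuracy $\epsilon$* if, for every target, the error is at most $\epsilon$ with probability at least $2/3$. It has *edge $\eta$* if, for every target, the expected error is at most $1/2-\eta$.

Mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. We write $\mathrm{TV}$ for total variation distance and put $H^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$. Then $H$ is a metric, and $\mathrm{TV}^2\le H^2\le \mathrm{KL}$.

## 3 Learning Binary-Weight Networks in Bounded Memory

### 3.1 Upper Bounds for Single Perceptrons and Unions

We begin with what can be achieved. The ingredients are influence estimation (Venkatesh 1991; Golea, Marchand and Hancock 1993) and Occam's razor (Blumer et al. 1987). On a negative example, the block of $g_i$ is uniform on $g_i^{-1}(0)$. The following lemma bounds the resulting bias of each input.

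**Lemma 1** *Let $g$ be a binary perceptron with $k$ nonzero weights, and let $\rho=P(g=1)\in(0,1)$. If $w_a\ne0$, then*
$$w_a\,E[2x_a-1\mid g=0]\le-\frac{\rho}{2\sqrt k}.$$

**Proof:** Let $V=\sum_a w_a(2x_a-1)$ and $E_y=E[V\mid g=y]$. Since $g$ is a threshold function of $V$, we have $E_0\le0\le E_1$. Either $\{g=1\}\subseteq\{V>0\}$ or $\{g=0\}\subseteq\{V<0\}$. As $V$ is symmetric, this gives $E_1\ge E|V|$ or $E_0\le-E|V|$.

Hölder's inequality, with $EV^2=k$ and $EV^4\le3k^2$, gives $E|V|\ge\sqrt{k/3}$. From $EV=0$ we get $E_0=-\rho(E_1-E_0)\le-\rho\sqrt k/2$. The $k$ terms of $V$ contribute equally to $E_0$. □

> **Algorithm LEARN-BLOCKS**$(n,\epsilon,B)$
>
> Put $T_0=\lceil(2n/\epsilon)\ln(900n)\rceil$. Call a block *wide* if it has at least $B$ inputs, and *narrow* otherwise.
>
> 1. Estimate $P(f=0)$ to within $\epsilon/4$. If the estimate is below $3\epsilon/4$, return $1$. Otherwise use only negative examples from now on.
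> 2. Pack the narrow blocks into $O(n/B)$ groups of at most $2B$ inputs. For each group in turn, store its inputs on $T_0$ fresh examples. On each of its blocks, among the perceptrons that reject all these examples, choose one with the largest probability of firing.
> 3. For every input in a wide block, estimate $E[2x_a-1\mid f=0]$ to within $\kappa=\epsilon\sqrt B/(12n)$. Give it weight $1$ if the estimate is below $-\kappa$, weight $-1$ if it is above $\kappa$, and weight $0$ otherwise.
> 4. Give each wide block the least integer threshold that rejects $T_0$ further examples, the same ones for all wide blocks. Return the union of the chosen perceptrons.

Figure 1: Learning a union with known partition.

**Theorem 1** *Fix $\epsilon>0$. There are $(S,T)$-learners of accuracy $\epsilon$ with the following parameters.*

*(a) For single binary perceptrons: $S,T=O(n\log n)$.*

*(b) For unions with known partition, and any integer $1\le B\le n$: $S=O(Bn\log n)$ and $T=O((n^2/B)\log n)$.*

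*(c) For arbitrary unions: $S=O(n^2\log n)$ and $T=O(n\log n)$.*

**Proof:** For (b), use the algorithm of fig. 1. Let block $i$ have $m_i$ inputs, and put $\epsilon_i=\epsilon m_i/(2n)$. The block carries at most $3^{m_i}(m_i+2)\le9^{m_i}$ perceptrons. A perceptron $g$ with $P(g=1,g_i=0)>\epsilon_i$ rejects $T_0$ negative examples with probability at most $(900n)^{-m_i}$. So, with probability at least $0.99$, every chosen perceptron $\hat g_i$ satisfies $P(\hat g_i=1,g_i=0)\le\epsilon_i$.

We claim that also $P(\hat g_i=0,g_i=1)\le\epsilon_i$. On a narrow block this follows from $P(\hat g_i=1)\ge P(g_i=1)$. On a wide block it is trivial unless $P(g_i=1)>\epsilon_i$. In that case lemma 1 gives every connected input a bias of at least $3\kappa$, and the other inputs have none. Step 3 then finds the weights, and step 4 gives $\hat g_i\ge g_i$. The total error is at most $\sum_i2\epsilon_i\le\epsilon$.

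Step 2 uses $O(BT_0)$ bits and $O(nT_0/B)$ negative examples. By Hoeffding's inequality, step 3 succeeds with probability $0.99$ using $n$ counters and $O((n^2/B)\log n)$ negative examples. Step 4 keeps one running maximum per block. After step 1 we have $P(f=0)\ge\epsilon/2$, so collecting negative examples costs a constant factor.

For (a), take a single block and $B=n$, so that step 2 is empty. For (c), there are at most $(9n)^n$ unions. Store $O(n\log n)$ examples and return any consistent union. □

The searches in step 2 and in part (c) are not claimed to run in polynomial time.

### 3.2 A Lower Bound for Unions in One Pass

Let $q=2^w\ge4$ and divide the inputs into $N=\lfloor n/w\rfloor$ blocks of $w$ bits, ignoring any left over. An unlabeled sample is then a table with $T$ rows and $N$ columns, whose entries lie in a set $[q]$ of size $q$.

A *cell* is a pair $c=(j,b)$ of a column and a value. A row *hits* $c$ if its entry in column $j$ is $b$. This event is computed by a binary perceptron: the weights are $+1$ on the ones of $b$ and $-1$ on its zeros, and the threshold is the number of ones.

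A *target* $z$ is a set of $s$ cells in distinct columns, and $f_z=1$ when some cell of $z$ is hit. Thus $f_z$ is a read-once DNF, and a union with known partition. The columns of $z$ are *active*, and the other $F=N-s$ columns are *free*. We assume $s\le q$ and $s\le F$. Then
$$P(f_z=1)\ge s/(2q),\qquad P(f_z=0)\ge1/4. \tag{1}$$

Define
$$\mathrm{Adv}_z(h)=P(h=1\mid f_z=1)-P(h=1\mid f_z=0).$$
A learner has *advantage $\alpha$* if $E\,\mathrm{Adv}_z(h)\ge\alpha$ for uniformly random $z$. By fixing its random string, and the ignored bits, we may take such a learner to be deterministic.

The argument has three steps:

1. Showing that a successful learner must behave differently on uniform samples and on samples that fit two targets (lemma 2).
2. Bounding such a difference by information in the learner's memory (lemmas 3 and 4).
3. Constructing samples that fit two targets and for which this bound is small (lemma 5).

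A *$K$-exchange*, for $K\le s$, is drawn as follows. Choose a uniform target $z$, a uniform ordered $K$-tuple $C$ of distinct cells of $z$, and a uniform ordered $K$-tuple $C'$ of cells in distinct free columns. Put $u=z\setminus C$ and $z'=u\cup C'$. The triples $(u,C,C')$ and $(u,C',C)$ have the same law.

A *bridge* assigns to each triple a distribution $R(u,C,C')$ on tables, such that $R(u,C,C')=R(u,C',C)$ and such that $f_z=f_{z'}$ on every row of every table in the support.

**Lemma 2** *Fix a bridge and a learner of advantage $\alpha$, with any amount of memory. Compare the law of $h$ on a uniform table with its law on a table from $R(u,C,C')$, both labeled by $f_z$. Let $\tau$ be the total variation distance, averaged over the exchange. Then*
$$\tau\ge\tfrac14\big(\alpha-6(K-1)/s\big).$$

**Proof:** We may assume that the right side is positive. Let $c,c'$ be the first cells of $C,C'$, and let $z_1=u\cup\{c\}$. Let $J$ be the number of cells of $z_1$ hit by a uniform row. The numbers $\omega_k=P(J>k)/EJ$, for $0\le k\le|u|$, sum to $1$ and do not depend on the exchange. Put
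$$\phi_k(c,c')=P(h=1\mid c\text{ is hit},\ c'\text{ is not},\ \text{exactly }k\text{ cells of }u\text{ are hit}),$$
$$\sigma=\sum_k\omega_k\big(\phi_k(c,c')-\phi_k(c',c)\big)\in[-1,1].$$
Swapping $C$ and $C'$ changes the sign of $\sigma$. It does not change the law of the labeled table drawn from the bridge. Hence $E\sigma=0$ under the bridge.

On a uniform table, $h$ is independent of $(C,C')$ given $z$. Fix $z$, $z_1$ and $h$, and let $a_k=P(h=1\mid J=k)$. Averaging over the value of the cell $c'$ removes the condition on $c'$. Averaging next over $c\in z_1$ turns $\phi_k(c,c')$ into $a_{k+1}$ and $\phi_k(c',c)$ into $a_k$. So the average of $\sigma$ is
$$\sum_k\omega_k(a_{k+1}-a_k)=\frac{P(h=1)-a_0}{EJ}=\frac{P(J>0)}{EJ}\,\mathrm{Adv}_{z_1}(h).$$
The factor $P(J>0)/EJ$ is a constant, and is at least $1/2$ because $EJ\le1$.

Finally, $f_{z_1}\le f_z$, and the two differ with probability at most $(K-1)/q$. By (1), $\mathrm{Adv}_{z_1}(h)$ and $\mathrm{Adv}_z(h)$ differ by at most $2(K-1)/s+4(K-1)/q\le6(K-1)/s$. Thus $E\sigma\ge\frac12(\alpha-6(K-1)/s)$ on uniform tables. The two expectations of $\sigma$ differ by at most $2\tau$. □

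In a *protocol*, players with independent inputs write bits on a common board. The board determines who writes next and when to stop. The next lemma is due to Jayram (2009), and was applied to estimation problems by Braverman et al. (2016). We include its short proof.

**Lemma 3** *Suppose that each player of a deterministic protocol has a null and a switched input law. Let $\Pi_U$ be the law of the board when exactly the players in $U$ are switched. Then*
$$H^2(\Pi_\emptyset,\Pi_{\rm all})\le4\sum_vH^2(\Pi_\emptyset,\Pi_{\{v\}}).$$

**Proof:** Put $\psi_U=\sqrt{\Pi_U}$ and $\delta(U)=\|\psi_U-\psi_\emptyset\|^2$. The probability of a given board is a product with one factor per player. For disjoint $U,U'$ this gives $\Pi_U\Pi_{U'}=\Pi_\emptyset\Pi_{U\cup U'}$, and hence $\|\psi_U-\psi_{U'}\|^2=\delta(U\cup U')$. For disjoint $U_1,\dots,U_k$ it follows that
$$\sum_{i<j}\delta(U_i\cup U_j)=\sum_{i<j}\|\psi_{U_i}-\psi_{U_j}\|^2\le k\sum_i\delta(U_i).$$
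If $k$ is even, a random pairing of the sets contains each pair with probability $1/(k-1)$. So some way of merging them in pairs multiplies $\sum\delta$ by at most $k/(k-1)$. Add dummy players to reach a power of two, start from singletons, and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. □

Let $X=(X_1,X_2,\dots)$ be a finite sequence of independent uniform elements of $[q]$. A *probe* starts at a fixed position $e_0$ and moves forward. At each position $e$ it skips $X_e$, reads $X_e$, or asks one question "is $X_e=b$?". Its action may depend on its earlier answers. A family of probes is *disjoint* if, for every value of $X$, each position is read by at most one probe and each question $(e,b)$ is asked by at most one probe. The following is an adaptive relative of an entropy inequality of Carlen, Lieb and Loss (2006).

**Lemma 4** *For any random variable $M$ and any disjoint family of probes,*
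$$\sum_{\rm probes}I(M;\text{answers}\mid X_{<e_0})\le5\,I(M;X).$$

**Proof:** Let $O_e$ be a probe's answer at position $e$. The earlier answers $O_{<e}$ are a function of $X_{<e}$. Given them, $O_e$ is independent of $X_{<e}$. The chain rule therefore gives
$$I(M;\text{answers}\mid X_{<e_0})\le\sum_{e\ge e_0}I(M;O_e\mid X_{<e}).$$

Fix $X_{<e}$, which determines the action of every probe at $e$. Let $\nu$ be the law of $X_e$ given also the value of $M$. We claim that
$$\sum_b\mathrm{KL}\big(\mathrm{Ber}(\nu_b)\,\|\,\mathrm{Ber}(1/q)\big)\le4\,\mathrm{KL}(\nu\,\|\,\text{uniform}). \tag{2}$$
Let $\varphi(x)=x\ln x-x+1$ and $x_b=q\nu_b$, so that $\mathrm{KL}(\nu\|\text{uniform})=\frac1q\sum_b\varphi(x_b)$. The $b$-th term on the left of (2) is
$$\frac1q\varphi(x_b)+\frac{q-1}q\,\varphi\Big(1-\frac{x_b-1}{q-1}\Big).$$
On $[0,q]$ we have $(x-1)^2/(2q)\le\varphi(x)\le(x-1)^2$. So the second summand is at most $2q/(q-1)\le3$ times the first, which proves (2).

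Now average over $M$ and $X_{<e}$. By disjointness, the questions at $e$ contribute at most $4I(M;X_e\mid X_{<e})$, and the one reading contributes at most $I(M;X_e\mid X_{<e})$. Sum over $e$. □

**Lemma 5** *An $(S,T)$-learner of advantage $\alpha>0$ satisfies $ST\ge\alpha^3\,sFq/22000$.*

**Proof:** *The bridge.* Take $K=1$, with cells $c$ and $c'=(j,b)$. Draw the rows independently. In each row, first draw the columns of $u$ uniformly. If $u$ is hit, complete the row uniformly. If not, the row hits both $c$ and $c'$ with probability $1/q$ and hits neither otherwise, and it is uniform subject to this choice. This is a bridge.

Each row is within total variation distance $2/q$ of uniform. Lemma 2 therefore gives, for a learner with any amount of memory,
$$T\ge\alpha q/8. \tag{3}$$

Fix $z$. Let $Y$ be the active part of the table and $X$ the free part. The table $Y$ determines the labels. Under the bridge it is still uniform and independent of $(c,c')$.

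Let $\beta_t$ indicate that row $t$ hits $c'$ under the bridge. It equals $1$ if $c$ is the only cell of $z$ hit, and $0$ if no cell of $z$ is hit. If $u$ is hit, it is an independent Bernoulli$(1/q)$ variable. Consequently:

- The triple $(c,Y,\beta)$ is independent of $(j,b)$.
- Each $\beta_{e+1}$ is Bernoulli$(1/q)$ and independent of $(c,Y_{\le e},\beta_{\le e})$.
- Averaging over $c$, we have $P(\beta_t=1\mid Y)\le1/s+1/q\le2/s$.

Given $(c,Y,\beta,j,b)$, the table $X$ is uniform subject to the condition that $X_{t,j}=b$ exactly when $\beta_t=1$. We compare this *switched* law with the uniform *null* law of $X$, for the same $Y$. Let $H^2$ be the squared Hellinger distance between the two laws of the final state. By convexity and lemma 2, $EH^2\ge(\alpha/4)^2$, where the expectation includes $z$.

*Cutting the sequence.* Make a cut after row $e$ if $e$ is a multiple of $q/2$, if $e=T$, or if $\beta_{e+1}=1$. The expected number of cuts is at most $3T/q+1$. Each segment has at most $q/2$ rows, and $\beta$ vanishes on it except possibly in its first row.

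Let $M_e$ be the state after row $e$. Let $t$ be the first row of the segment containing $e$. With $X$ uniform and $Y$ fixed, define
$$\Delta_e=E_{j,b}\,E_{X_{<t}}\,\mathrm{KL}\big(\mathrm{law}(M_e\mid X_{<t},\mathcal E)\,\big\|\,\mathrm{law}(M_e\mid X_{<t})\big).$$
Here $X_{<t}$ denotes the rows before $t$, and $\mathcal E$ is the event that, in rows $t,\dots,e$ of column $j$, the value $b$ occurs exactly where $\beta=1$.

Regard each segment as a player who writes the state at its end. Switching only the segment ending at $e$ changes only the conditional law of that player's message. The relative entropy between the two boards, averaged over $(j,b)$, is therefore $\Delta_e$. Moreover, $\Delta_e$ is a function of $(Y_{\le e},\beta_{\le e})$, so it is independent of whether a cut follows row $e$. Lemma 3 gives
$$EH^2\le4\sum_eP(\text{cut after }e)\;E\Delta_e. \tag{4}$$
This step uses the learner's inability to foresee the next relevant row, as in Brown, Bun and Smith (2022).

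*Bounding one term.* Fix $e$ and $Y$. Let $t_0\le e$ be the largest index such that $t_0-1$ is a multiple of $q/2$. For $t_0\le t\le e$, let $d_t$ be the value of $\Delta_e$ when $t$ is the last row up to $e$ with $\beta_t=1$. Let $d_*$ be its value when $\beta$ vanishes on rows $t_0,\dots,e$. Then
$$E[\Delta_e\mid Y]\le d_*+\frac2s\sum_td_t.$$

Order the entries of $X$ row by row. For each $t_0\le t\le e$ and each free column $j$, take a probe that starts at the beginning of row $t$ and reads $X_{t,j}$. It then asks whether $X_{t+1,j},\dots,X_{e,j}$ equal that value, and stops at the first "yes". This family is disjoint, because the question "is $X_{t',j}=b$?" can come only from the last occurrence of $b$ in column $j$ before row $t'$.

For each $b$, the outcome "value $b$, never repeated" is the event $\mathcal E$ in the definition of $d_t$. It has probability $q^{-1}(1-1/q)^{e-t}\ge1/(2q)$. Mutual information is the average of the relative entropy over all outcomes, so
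$$d_t\le\frac2F\sum_jI(M_e;\text{answers of probe }(t,j)\mid X_{<t}).$$
Since $I(M_e;X)\le S$, lemma 4 gives $\sum_td_t\le10S/F$.

For $d_*$, take one probe for each $(j,b)$, asking about $b$ in rows $t_0,\dots,e$ of column $j$. This family is also disjoint, and the outcome with no "yes" has probability at least $1/2$. Hence $d_*\le10S/(Fq)$.

Together these give $E\Delta_e\le30S/(sF)$. By (3), $3T/q+1\le11T/(\alpha q)$. So (4) yields $\alpha^2/16\le1320\,ST/(\alpha sFq)$. □

**Theorem 2** *The following bounds hold for one-pass learners, even if the partition is known and every perceptron is a conjunction.*

*(a) Let $\epsilon\le1/32$, $s\ge2$ and $2s\log_2(s/\epsilon)\le n$. Every $(S,T)$-learner of accuracy $\epsilon$ for unions of $s$ μ-binary perceptrons satisfies*
$$ST=\Omega\!\left(\frac{n\,s^2}{\epsilon\,\log(s/\epsilon)}\right),$$
*with an absolute implied constant.*

*(b) For fixed $\eta>0$, every $(S,T)$-learner with edge $\eta$ for unions satisfies $ST=\Omega(n^3/\log^3n)$.*

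**Proof:** For (a), choose the power of two $q$ with $8\epsilon<s/q\le16\epsilon$. Then $q\ge2s$ and $w\le\log_2(s/\epsilon)$. Hence $N\ge2s$ and $F\ge n/(4w)$. By (1), both labels have probability at least $4\epsilon$, so error at most $\epsilon$ implies $\mathrm{Adv}_z(h)\ge3/4$. The learner thus has advantage $\frac23\cdot\frac34-\frac13=\frac16$. Apply lemma 5.

For (b), let $q$ be the largest power of two with $2q\log_2q\le n$, and let $s=\lfloor q\ln2\rfloor$. We call this the *balanced family*. Here $s,q,F=\Theta(n/\log n)$ and $P(f_z=1)\to1/2$. The error of $h$ is $(1-\mathrm{Adv}_z(h))/2+o(1)$, so the learner has advantage $\eta$ for large $n$. Apply lemma 5 again. □

On the family used in (a), the bound is tight in all of $n$, $s$ and $\epsilon$, up to logarithmic factors. Indeed, $E[f_z(x)(2x_a-1)]$ is $0$ for a free input. For an active input it has the sign of the weight and absolute value $(1-1/q)^{s-1}/q\ge1/(2q)$. The variance is at most $s/q$. By Bernstein's inequality, $n$ counters and $O(sq\log n)$ examples identify $z$. So influence estimation is an essentially optimal way to learn this family.

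### 3.3 A Lower Bound for Unions in Several Passes

With several passes, the learner can locate the relevant rows in advance, and the argument for (4) fails. We prove instead a lower bound for protocols in which each player holds $\ell$ examples and the final board determines $h$.

The previous bridge is too easy to detect in this model. A player who knows $z$ and holds two rows hitting $c$ can look for a free column in which they agree. We therefore exchange several cells at once, and keep repeated hits from occurring on both sides. Call a $0/1$ matrix *thin* if each of its columns contains at most one $1$.

**Lemma 6** *Let $r\ge1$ be an integer and $K=r^2$. There is a symmetric joint law for two $\ell\times K$ matrices $A,A'$ with the following properties. Each matrix has independent Bernoulli$(1/q)$ entries. The two have the same row sums. If $A$ has at most $r$ ones, at least one of the two is thin.*

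**Proof:** Draw the row sums $k_1,\dots,k_\ell$ first. Given them, the rows of a Bernoulli matrix are independent uniform subsets of the given sizes. If $\sum k_t>r$, draw $A$ from this conditional law and put $A'=A$.

Otherwise, the conditional probability $\pi$ of not being thin is at most $\sum_{t<t'}k_tk_{t'}/K\le1/2$. Choose the types (not thin, thin), (thin, not thin) and (thin, thin) with probabilities $\pi$, $\pi$ and $1-2\pi$. Draw the matrices independently, given their row sums and types. □

**Theorem 3** *Fix $\eta>0$. The following bounds hold even if the partition is known and every perceptron is a conjunction.*

*(a) Fix $0<\gamma<1$. Suppose that any number of players hold at most $n^{1-\gamma}$ examples each. A protocol that writes at most $L$ bits and has edge $\eta$ for unions satisfies*
$$L=\Omega\big(n^2/(\log n)^{\lceil3/\gamma\rceil+2}\big).$$

*(b) Every $p$-pass $(S,T)$-learner with edge $\eta$ for unions satisfies $pST\ge n^{3-o(1)}$.*

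**Proof:** For (a), use the balanced family. We may assume that the protocol is deterministic with advantage $\eta$, that every player has $\ell=\lfloor n^{1-\gamma}\rfloor$ rows, and that $L\le n^2$. Given $z$, the players' inputs are independent and identically distributed. Renaming the players in order of first speaking, we may therefore assume that there are at most $n^2$ of them. Put $r=\lceil3/\gamma\rceil$, $K=r^2$ and $m=\lceil\ln n\rceil$, and take $n$ so large that $K\ell\le q/2$.

*The bridge.* Draw a $K$-exchange, with $C'=((j_1,b_1),\dots,(j_K,b_K))$. Independently for each player, draw $(A,A')$ from lemma 6. The player's table is uniform subject to two conditions: row $t$ hits the $k$-th cell of $C$ exactly when $A_{tk}=1$, and it hits the $k$-th cell of $C'$ exactly when $A'_{tk}=1$. Symmetry and the equality of row sums make this a bridge.

Fix $z$. As before, the active part $Y$ is uniform and independent of $(C,C')$. Also $C'$ is independent of $Y$, $C$ and the matrices taken together.

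Let $\mathcal G$ be the event that every row hits at most $m$ cells of $z$ and every player's $A$ has at most $r$ ones. Its complement has probability at most
$$n^3/m!+n^2(K\ell/q)^{r+1}=o(1).$$

Given $Y$, $C$, $C'$ and all the matrices, the players' free tables $X^v$ are independent. Call their conditional laws *switched*, and the uniform law *null*. Lemma 2, convexity and lemma 3 give
$$\big(\eta/4-o(1)\big)^2\le4\sum_vE\big[\mathbf 1_{\mathcal G}\,H^2(\Pi_\emptyset,\Pi_{\{v\}})\big]. \tag{5}$$

*Switching one column at a time.* Fix a player $v$ and a table $Y$ with at most $m$ hits in each row. Let $\Pi$ be the board when all free entries are uniform, and put $I_v=I(\Pi;X^v)$. Independence gives $\sum_vI_v\le L$.

Let $X^v_{<j}$ denote the player's free columns before column $j$. Let $Z_{j,b}$ be the set of the player's rows that hit $(j,b)$. Define
$$D(j,\xi,b,G)=\mathrm{KL}\big(\mathrm{law}(\Pi\mid X^v_{<j}=\xi,\ Z_{j,b}=G)\,\big\|\,\mathrm{law}(\Pi\mid X^v_{<j}=\xi)\big).$$
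The *reference law* of $(j,\xi,b,G)$ chooses $j$ uniformly, then $\xi$ and $b$ uniformly, and puts each row in $G$ independently with probability $1/q$. Apply lemma 4 in column order, with one probe for each $(j,b)$, asking about $b$ throughout column $j$. It shows that the reference mean of $D$ is at most $5I_v/(qF)$.

Now switch the $K$ columns of $C'$ one at a time, from left to right. The triangle inequality for $H$ and the convexity of relative entropy give
$$H^2(\Pi_\emptyset,\Pi_{\{v\}})\le K\sum_{k=1}^KE_{\xi_k}D(j_k,\xi_k,b_k,G_k). \tag{6}$$
Here $G_k$ is the support of column $k$ of $A'$, and $\xi_k$ has the switched law of $X^v_{<j_k}$.

*Comparison with the reference law.* Keep $Y$ fixed and let the rest be random. We claim that the law of $(j_k,\xi_k,b_k,G_k)$, restricted to the event that $A$ has at most $r$ ones, is pointwise at most $\Lambda=O(m^r)$ times the reference law. By lemma 6, two cases cover this event.

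Suppose first that $A'$ is thin. Condition on $A'$, on $j_1,\dots,j_K$ and on $b_k$. Each switched column $j_i<j_k$ contains its value $b_i$ at most once. After averaging over $b_i$, its density relative to a uniform column is at most $(1-1/q)^{-\ell}\le2$. These columns are independent, so $\xi_k$ has density at most $2^K$.

In this case $G_k$ is empty or a singleton. The empty set has reference probability at least $1/2$, and $\{t\}$ has reference probability at least $1/(2q)$. The event $G_k=\{t\}$ requires $C$ to contain a cell hit by row $t$, which has probability at most $Km/s$. This case therefore contributes at most $2^{K+1}Kmq/s$ to $\Lambda$.

Suppose next that $A$ is thin. Fix a matrix $A_0$ with $d\le r$ ones. If $A'=A_0$, then $C$ contains $d$ distinct cells, one for each $1$ of $A_0$, each hit by the row of that $1$. There are at most $m^d$ such sets of cells, and each lies in $C$ with probability at most $(K/s)^d$. Thus
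$$P(A'=A_0,\ A\text{ thin}\mid Y)\le(Km/s)^d.$$
A Bernoulli matrix equals $A_0$ with probability at least $q^{-d}/2$. If $A'$ were a Bernoulli matrix independent of $Y$ and $C'$, the tuple $(j_k,\xi_k,b_k,G_k)$ would have exactly the reference law. This case therefore contributes at most $2(Kmq/s)^r$. Since $K$ and $q/s$ are bounded, the claim follows.

By (6) and the claim, the right side of (5) is at most $20K^2\Lambda L/(qF)$. Hence $L=\Omega(qF/m^r)$, which proves (a).

For (b), divide the examples among $\lceil T/\ell\rceil$ players, who hand on the learner's state. This protocol writes $L\le pS\lceil T/\ell\rceil$ bits. By (3), $T\ge\ell$ for large $n$, so $pST\ge\ell L/2$. Part (a) gives $pST\ge n^{3-\gamma-o(1)}$ for every fixed $\gamma>0$. □

The restriction on the players in (a) is nearly the weakest possible. By theorem 1(c), one player with $O(n\log n)$ examples can learn alone and write its hypothesis in $O(n\log n)$ bits.

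## 4 Conclusion and Open Problems

Single binary perceptrons and unions of μ-binary perceptrons are both learnable in polynomial time under the uniform distribution, and both have nearly linear descriptions. Memory separates them. At fixed small accuracy, a single perceptron can be learned in one pass with $ST=O(n^2\log^2n)$. For unions, the least product lies between $\Omega(n^3/\log^3n)$ and $O(n^3\log^2n)$. A learner for unions whose memory and sample are both $n^{1+o(1)}$ must make $n^{1-o(1)}$ passes.

When the connectivity is unknown, we have determined the least product but not the whole tradeoff. Testing pairs of inputs for correlation suggests that about $n^4/S$ examples may be needed when $S$ is well below $n^2$. We have not proved this. It is also open whether wide perceptrons raise the bound $ns^2$ of theorem 2(a) to $n^2s$.
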